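\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ax}[theorem]{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Beyond Gravitational Consistency:\\
$k$-Means Is Consistent up to the Square Root of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of clustering software need data whose correct partition is known.
A transformation that preserves the optimal partition turns one such data set
into many. Kleinberg's consistency transformation does not preserve the
$k$-means optimum. K{\l}opotek and K{\l}opotek showed that it does if each
cluster is shrunk in a ``gravitational'' way, but all their examples of such
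shrinking are affine. We ask how far from affine the shrinking may be.

We first show that gravitational maps of large clusters are always nearly
affine. We then prove that $k$-means tolerates much more. A cluster in $\R^m$
may undergo any convex combination of a gravitational map and an
\emph{arbitrary} map with Lipschitz constant $1/(12\sqrt m)$. In particular,
every metric consistency transformation that divides the distances within
clusters by at least $12\sqrt m$ preserves the optimum. No separation or
balance is assumed, and the bound depends neither on $k$ nor on the number of
points. It is sharp up to the factor $12$, even for continuous
transformations. For the cost with $z$-th powers of distances, the critical
shrinking ratio is of order $m^{-1/z}$.
\end{abstract}

\section{Introduction}

To test an implementation of $k$-means, one needs data sets with a known
optimal partition. Certifying an optimum is expensive, so it pays to derive
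new data sets from one that has already been solved. Clustering axioms suggest
how to do this. The consistency axiom of Kleinberg \cite{Kleinberg}
(Property~\ref{ax:cons}) says that a partition should survive when its
clusters are made tighter and are moved apart. However, $k$-means violates
this axiom.

K{\l}opotek and K{\l}opotek \cite{KK} studied the axiom in Euclidean space of
fixed dimension, with robustness to small changes of the data in mind. They
found a restriction under which $k$-means obeys it, called gravitational
consistency (Def.~\ref{def:grav}). The restriction consists of exponentially
many inequalities, and the transformations they show to satisfy it are
homotheties of the space or of a subspace. This suggests a question.
\begin{quote}
\emph{How much may a cluster be bent while it is being shrunk, if the
$k$-means optimum is to survive in every data set?}
\end{quote}

The gravitational condition permits almost no bending of a large cluster
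(Theorem~\ref{thm:affine}). One might blame $k$-means itself. An optimal
partition can be tied with a competitor, and a slight deformation of a large
cluster can change the cost of splitting it by a large amount. We show that
this does not prevent bending. We define elastic transformations
(Def.~\ref{def:elastic}), in which a step of size $t$ may contain an arbitrary
deformation with Lipschitz constant $\lambda t$. The largest safe $\lambda$
lies between $1/(12\sqrt m)$ and $1/\sqrt m$ (Theorems~\ref{thm:main}
and~\ref{thm:sharp}). So the dimension determines the answer up to a constant
factor. Theorem~\ref{thm:power} treats $k$-median and other power costs.

\section{Previous Work}

Let $S$ be a finite set. A \emph{dissimilarity} on $S$ is a symmetric
non-negative function on pairs that vanishes on the diagonal.

\begin{ax}[\cite{Kleinberg}]\label{ax:cons}
Given a partition $\Gamma$ of $S$, call $d'$ a \emph{$\Gamma$-transformation}
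of $d$ if $d'\le d$ within the clusters of $\Gamma$ and $d'\ge d$ between
them. A clustering method is \emph{consistent} if, whenever it returns
$\Gamma$ for $d$, it returns $\Gamma$ for all such $d'$.
\end{ax}

Kleinberg proved that consistency, scale-invariance and richness are
contradictory. He also proved that centroid-based methods, including $k$-means
and $k$-median, are not consistent. Ackerman, Ben-David and Loker \cite{ABL}
located the failure inside the clusters: the $k$-means optimum survives an
increase of distances between clusters, but not always a decrease within them.
The following notion describes decreases that are harmless.

\begin{definition}[\cite{KK}]\label{def:grav}
A map $g$ from a cluster $C$ of points in $\R^m$ to a Euclidean space is
\emph{gravitational} if, for all disjoint non-empty $A,B\subseteq C$, the
gravity centers of the images of $A$ and $B$ are at most as far apart as the
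gravity centers of $A$ and $B$.
\end{definition}

Taking singletons shows that $g$ increases no distance. Every affine map of
operator norm at most $1$ is gravitational. It is shown in \cite{KK} that a
Euclidean $\Gamma$-transformation which is gravitational on every cluster
preserves the $k$-means optimum. Theorem~\ref{thm:main} contains this result.
Other ways of reconciling $k$-means with the axioms are compared with ours in
Section~\ref{sec:disc}.

\section{Preliminaries}

Throughout, $2\le k\le|S|$. An \emph{embedding} assigns to each $a\in S$ a
point $x_a$ of a Euclidean space, and induces the distance
$d(a,b)=\|x_a-x_b\|$. Several objects may share a position. The gravity center
of $A\subseteq S$ is denoted by $\mu(A)$. A map $\psi$ on a cluster is
\emph{$\lambda$-Lipschitz} if $\|\psi_a-\psi_b\|\le\lambda d(a,b)$ for all
$a,b$ in that cluster. As in \cite{KK}, a \emph{continuous
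$\Gamma$-transformation} is a continuous path of embeddings in $\R^m$ along
which distances within clusters never increase and distances between clusters
never decrease. We write $t_+=\max(t,0)$.

For any dissimilarity $e$, the $k$-means cost is
\[
Q_e(\Gamma)=\sum_{C\in\Gamma}V_e(C),\qquad
V_e(A)=\frac1{2|A|}\sum_{a\in A}\sum_{b\in A}e(a,b)^2 .
\]
For a Euclidean distance, $V_d(A)=\sum_{a\in A}\|x_a-\mu(A)\|^2$. Put
\[
\gap_e(\Gamma)=Q_e(\Gamma)-\min_{\Gamma'}Q_e(\Gamma'),
\]
where $\Gamma$ and $\Gamma'$ are partitions into $k$ non-empty clusters. We
call $\Gamma$ \emph{optimal} if its gap is zero. In the Euclidean case, any
assignment of the objects to $k$ arbitrary centers has a sum of squared
distances at least $\min Q_d$. Splitting a set $D$ into non-empty parts $A$
and $A'$ saves
\begin{equation}\label{eq:split}
\begin{split}
V_d(D)-V_d(A)-V_d(A')&=\frac{|A||A'|}{|D|}\|\mu(A)-\mu(A')\|^2\\
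&=\frac{|D|}{|A||A'|}\Big\|\sum_{a\in A}(x_a-\mu(D))\Big\|^2 .
\end{split}
\end{equation}

\section{Main results}

\subsection{Problems with Gravitational Consistency}

Each coordinate of a gravitational map is affine up to a \emph{total} error
that does not grow with the size of the cluster.

\begin{theorem}\label{thm:affine}
Let $C$ be a cluster of diameter $\delta$ in $\R^m$ and let $g$ be
gravitational on $C$. For every unit vector $w$ there is an affine function
$\ell:\R^m\to\R$ such that
\[
\sum_{a\in C}\big|\langle g_a,w\rangle-\ell(x_a)\big|\le\frac{m+1}{2}\,\delta .
\]
\end{theorem}
The proof is given in Section~\ref{sec:affine}. For fixed $m$ and $\delta$,
the mean deviation from an affine map is thus $O(1/|C|)$. To bend large
clusters, we need a weaker condition.

\subsection{Elastic Consistency}

\begin{definition}\label{def:elastic}
Let $d$ be induced by an embedding and let $0<\lambda\le1$. A dissimilarity
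$d'$ is a \emph{$\lambda$-elastic $\Gamma$-transformation} of $d$ if $d'\ge d$
between clusters, and each $C\in\Gamma$ satisfies one of two conditions.
\begin{itemize}
\item[(E1)] On $C$, $d'$ is induced by an embedding $\theta g+(1-\theta)\psi$,
where $0\le\theta\le1$, the map $g$ is gravitational, and $\psi$ is
$\lambda$-Lipschitz.
\item[(E2)] On $C$, $d'$ obeys the triangle inequality and $d'\le\lambda d$.
\end{itemize}
The condition used, and $\theta,g,\psi$, may differ from cluster to cluster.
\end{definition}

These are $\Gamma$-transformations in Kleinberg's sense. The choice $\theta=1$
gives the gravitational ones, and allows any cluster to be left unchanged.
With $g$ the identity and $\theta$ close to $1$, we get small non-linear
steps. Condition (E2) mentions pairwise distances only.

\begin{ax}
A cost function has the \emph{$\lambda$-elastic consistency} property in
$\R^m$ if every optimal partition $\Gamma$ of every data set in $\R^m$ remains
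optimal after every $\lambda$-elastic $\Gamma$-transformation.
\end{ax}

\begin{theorem}\label{thm:main}
For all $m\ge1$ and $k\ge2$, $k$-means is $\lambda$-elastically consistent in
$\R^m$ with $\lambda=1/(12\sqrt m)$.

More generally, let $\Gamma$ be any partition of a Euclidean data set into $k$
clusters, each lying in an affine subspace of dimension at most $m$. Let $d'$
be a $\lambda$-elastic $\Gamma$-transformation with this $\lambda$. Then every
partition $\Gamma'$ into $k$ clusters satisfies
\begin{equation}\label{eq:main}
Q_{d'}(\Gamma')-Q_{d'}(\Gamma)\ \ge\ \tfrac23\gap_d(\Gamma')-\gap_d(\Gamma).
\end{equation}
Hence $\gap_{d'}(\Gamma)\le\gap_d(\Gamma)$, and a unique optimum remains the
unique optimum.
\end{theorem}
The proof is given in Section~\ref{sec:main}.

For an example, take a cluster of equally spaced points in $[-1,1]$ and the
map $x\mapsto\theta x+(1-\theta)|x|/12$ with $\theta<1$. As the cluster grows,
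the mean deviation of this map from the best affine function tends to
$(1-\theta)/48$. By Theorem~\ref{thm:affine} it is eventually not
gravitational, but Theorem~\ref{thm:main} applies to it.

The dependence on $m$ cannot be improved. Neither continuity nor small steps
help.

\begin{theorem}\label{thm:sharp}
Let $m,k\ge2$, $1/\sqrt m<\lambda\le1$ and $0\le\theta<1$. There is a data set
in $\R^m$ with a unique optimal partition $\Gamma$, and a continuous
$\Gamma$-transformation at the end of which $\Gamma$ is not optimal. The end
result satisfies (E1) with the given $\theta$ and $\lambda$, and with $g$ the
identity.
\end{theorem}

Kleinberg does not require the triangle inequality. Without it, no amount of
shrinking is safe.

\begin{theorem}\label{thm:triangle}
For every $0<\lambda\le1$ there is a data set on the line with a unique
optimal $2$-means partition $\Gamma$, and a dissimilarity $d'$ with $d'=d$
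between clusters and $d'\le\lambda d$ within them, for which $\Gamma$ is not
optimal.
\end{theorem}
Both theorems are proved in Section~\ref{sec:limits}.

\subsection{Other Center-Based Cost Functions}

For $z\ge1$, the \emph{$z$-cost} of a partition is
$\sum_{C}\min_c\sum_{a\in C}\|x_a-c\|^z$, with $c$ ranging over the whole
space. The case $z=1$ is $k$-median.

\begin{theorem}\label{thm:power}
Let $\Gamma$ have the least $z$-cost among partitions into $k$ clusters, for
an embedding $x$ in $\R^m$. Let $y$ be a Euclidean embedding that is
$\lambda$-Lipschitz on each cluster and decreases no distance between
clusters, where $0<\lambda\le1$.
\begin{itemize}
\item[(a)] If $\lambda\le\frac1{12}(343\,zm)^{-1/z}$, then $\Gamma$ has the
least $z$-cost for $y$.
\item[(b)] If $k\ge3$ and $\lambda>(\max(1,z/2)/m)^{1/z}$, then this can fail.
\end{itemize}
\end{theorem}
The proof is given in Section~\ref{sec:power}.

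To sum up:
\begin{itemize}
\item Gravitational consistency covers only nearly affine maps of large
clusters.
\item $k$-means tolerates arbitrary deformations up to a relative size of
order $m^{-1/2}$, and no further.
\item The exponent depends on the cost. For $k$-median, the safe shrinking
ratio is of order $1/m$.
\end{itemize}

\section{Problems with Gravitational Consistency -- Proofs}\label{sec:affine}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
We round a vertex of a polytope, as in \cite{BG,BF}. By $\ell_1$--$\ell_\infty$
duality, the least possible value of the sum in the theorem is the maximum of
$\langle\sum_as_ag_a,w\rangle$ over the polytope
\[
\Big\{s\in[-1,1]^C:\ \sum_as_a=0,\ \sum_as_ax_a=0\Big\}.
\]
Let $s$ be a maximizing vertex. There are $m+1$ equations, so at most $m+1$
coordinates of $s$ differ from $\pm1$.

The polytope $\{t:\lfloor s_a\rfloor\le t_a\le\lceil s_a\rceil,\ \sum t_a=0\}$
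contains $s$ and has integer vertices. Write $s=\E t$ for a random vertex $t$.
Then $\E|t_a-s_a|\le1/2$, and $t_a=s_a$ when $s_a$ is an integer. So some
$t\in\{-1,0,1\}^C$ has $\sum t_a=0$ and $\|t-s\|_1\le(m+1)/2$.

The sets $\{t_a=1\}$ and $\{t_a=-1\}$ have equal size. Since $g$ is
gravitational,
\[
\Big\|\sum t_ag_a\Big\|\le\Big\|\sum t_ax_a\Big\|
=\Big\|\sum(t_a-s_a)x_a\Big\|\le\tfrac12\|t-s\|_1\,\delta .
\]
The last step uses $\sum(t_a-s_a)=0$. The image of $g$ also has diameter at
most $\delta$, so $\|\sum(t_a-s_a)g_a\|$ obeys the same bound. Adding the two
bounds gives $\|\sum s_ag_a\|\le(m+1)\delta/2$.
\end{proof}

\section{$k$-Means and Elastic Consistency -- Proofs}\label{sec:main}

Fix $\Gamma$ and a competitor $\Gamma'=\{D_1,\dots,D_k\}$. As in \cite{KK}, we
intersect the two partitions. The difficulty is that two pieces of a cluster
may have nearly the same gravity center, and a deformation may pull these
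centers apart. We show that $\Gamma'$ then has a defect which can be repaired.
What the deformation gains is charged to $\gap_d(\Gamma')$.

\subsection{Decomposition of the cost difference}

Put $n_j=|D_j|$ and $c_j=\mu(D_j)$. For a cluster $C\in\Gamma$, its
\emph{pieces} are the non-empty sets $P_j=C\cap D_j$. Put $p_j=|P_j|$,
$\alpha_j=p_j/n_j$ and $\mu_j=\mu(P_j)$. For a dissimilarity $e$ define
\[
\Phi_C(e)=V_e(C)-\sum_j\alpha_jV_e(P_j).
\]
The pairs inside $P_j$ contribute exactly $\alpha_jV_e(P_j)$ to $V_e(D_j)$.
Therefore
\begin{equation}\label{eq:decomp}
Q_e(\Gamma')-Q_e(\Gamma)=M(e)-\sum_{C\in\Gamma}\Phi_C(e),
\end{equation}
where $M(e)$ is a fixed non-negative combination of the values $e(a,b)^2$ with
$a,b$ in different clusters of $\Gamma$. Expanding $V_e(C)$ over the pieces
gives $\Phi_C=B+W$, where
\[
B(e)=\frac1{|C|}\sum_{j<l}p_jp_l\,T_{jl}(e),\qquad
W(e)=\sum_j(1-\alpha_j)V_e(P_j),
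\]
\[
T_{jl}(e)=\frac1{p_jp_l}\sum_{a\in P_j}\sum_{b\in P_l}e(a,b)^2
-\frac{V_e(P_j)}{p_j}-\frac{V_e(P_l)}{p_l}.
\]
Suppose that $e$ is induced by an embedding $y$ of $C$, and write $\Phi_C(y)$
for $\Phi_C(e)$. Then $T_{jl}(e)$ is the squared distance between the gravity
centers of $P_j$ and $P_l$ under $y$. So $\Phi_C(y)$ is a positive
semidefinite quadratic form in $y$, and is convex. It also follows that
\begin{equation}\label{eq:grav}
\Phi_C(g)\le\Phi_C(d)\quad\text{for every gravitational }g .
\end{equation}

\subsection{Defects of the competitor}

For $A\subseteq D_j$ write $Z(A)=\sum_{a\in A}(x_a-c_j)$. Let $\sigma_j\ge0$
be the least number such that
\begin{equation}\label{eq:sigma}
\|Z(A)\|^2\le\sigma_j^2\,|A|\,(n_j-|A|)\quad\text{for all }A\subseteq D_j .
\end{equation}
By \eqref{eq:split}, if $n_j\ge2$ then the best split of $D_j$ saves
$n_j\sigma_j^2$. Put
\[
r_j=\min_{l\ne j}\|c_j-c_l\|,\qquad \eta_j=(\sigma_j^2-r_j^2)_+ .
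\]
For $a\in D_j$ put
\[
h(a)=\|x_a-c_j\|^2-\min_l\|x_a-c_l\|^2,\qquad \varepsilon(a)=2h(a)+\eta_j .
\]
Thus $\varepsilon(a)\ge0$. It is positive when $a$ is not assigned to its
nearest center, or when $D_j$ is wide compared with its distance to another
center. Write $\varepsilon(A)=\sum_{a\in A}\varepsilon(a)$.

\begin{lemma}\label{lem:defect}
$\varepsilon(S)\le6\gap_d(\Gamma')$.
\end{lemma}
\begin{proof}
Assigning every object to its nearest center shows that
$\sum_ah(a)\le\gap_d(\Gamma')$. It remains to prove that
$\sum_jn_j\eta_j\le4\gap_d(\Gamma')$.

Take a minimum spanning tree on $\{1,\dots,k\}$ with edge lengths
$\|c_j-c_l\|$. Each $j$ has a neighbor $\nu(j)$ in the tree at distance $r_j$.
Suppose $\eta_j>0$, and let $A_1,A_2$ be a best split of $D_j$. Then
\[
\sum_{i=1,2}|A_i|\,\|\mu(A_i)-c_{\nu(j)}\|^2=n_j\sigma_j^2+n_jr_j^2 .
\]
Say that $A_1$ gives the smaller term. Assign $A_1$ to $c_{\nu(j)}$, and move
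the center $c_j$ to $\mu(A_2)$. The objects of $D_j$ now cost at most
\[
V_d(D_j)-n_j\sigma_j^2+\tfrac12n_j(\sigma_j^2+r_j^2)
=V_d(D_j)-\tfrac12n_j\eta_j .
\]
Color the tree properly with two colors. The moves for all $j$ of one color
can be made together, because the centers $c_{\nu(j)}$ have the other color
and stay in place. One of the colors saves at least $\frac14\sum_jn_j\eta_j$,
and this cannot exceed $\gap_d(\Gamma')$.
\end{proof}

\subsection{Mean radii of the pieces}

Fix $C\in\Gamma$. Let $\rho_j$ be the mean of $\|x_a-\mu_j\|$ over $P_j$, and
let $h_j$ be the mean of $h$ over $P_j$. The next two lemmas involve the mean
radius and not the variance. This is what makes the final bound independent of
$|S|$.

\begin{lemma}\label{lem:metric}
If $e$ obeys the triangle inequality on $C$ and $e\le d$ on $C$, then
$T_{jl}(e)\le(\|\mu_j-\mu_l\|+\rho_j+\rho_l)^2$.
\end{lemma}
\begin{proof}
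For $a\in P_j$ define, in the manner of McShane's extension formula
\cite{McShane},
\[
\varphi_j(a)=\min_{a'\in P_j}\big(e(a,a')+\|x_{a'}-\mu_j\|\big).
\]
Then $0\le\varphi_j(a)\le\|x_a-\mu_j\|$ and
$|\varphi_j(a)-\varphi_j(a')|\le e(a,a')$. For $a$ uniform in $P_j$, this
gives $0\le\E\varphi_j\le\rho_j$ and $\Var\varphi_j\le V_e(P_j)/p_j$.

Let $a\in P_j$ and $b\in P_l$, and let $a',b'$ attain the two minima. Then
\[
e(a,b)\le e(a,a')+d(a',b')+e(b',b)
\le\varphi_j(a)+\|\mu_j-\mu_l\|+\varphi_l(b).
\]
For independent uniform $a$ and $b$ we get
\[
\E\,e(a,b)^2\le(\|\mu_j-\mu_l\|+\rho_j+\rho_l)^2+\Var\varphi_j+\Var\varphi_l .
\]
The two variances are at most the terms subtracted in $T_{jl}(e)$.
\end{proof}

Call the piece $P_j$ \emph{pure} if $\alpha_j\ge16/17$.

\begin{lemma}\label{lem:radius}
If $P_j$ is pure and $P_l$ is another piece of $C$, then
\[
\rho_j^2\le1.8\,m\,\big(16\|\mu_j-\mu_l\|^2+4h_l+2\eta_j\big).
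\]
\end{lemma}
\begin{proof}
We first bound $\rho_j$ by $\sigma_j$. For a vector $u$, let $A$ be the set of
$a\in P_j$ with $\langle x_a-\mu_j,u\rangle>0$, and let $q=|A|/p_j$. Then
\[
\sum_{a\in A}(x_a-\mu_j)=(1-q)Z(A)-qZ(P_j\setminus A).
\]
By \eqref{eq:sigma}, this vector has norm at most $\sigma_jn_j/2$. Hence
\[
\sum_{a\in P_j}|\langle x_a-\mu_j,u\rangle|
=2\sum_{a\in A}\langle x_a-\mu_j,u\rangle\le\sigma_jn_j\|u\| .
\]
Take for $u$ a standard Gaussian vector in the linear space parallel to the
affine hull of $C$. Then $\E\|u\|\le\sqrt m$, and taking expectations gives
$\sqrt{2/\pi}\,p_j\rho_j\le\sigma_jn_j\sqrt m$. So
\begin{equation}\label{eq:rho}
\rho_j^2\le\frac\pi2\Big(\frac{17}{16}\Big)^2m\,\sigma_j^2
\le1.8\,m\,\sigma_j^2 .
\end{equation}

Next we bound $\sigma_j$. Let $t=\|\mu_l-c_j\|$. Averaging the inequality
$\|x_a-c_l\|^2-\|x_a-c_j\|^2\le h(a)$ over $P_l$ gives
$\|\mu_l-c_l\|^2\le t^2+h_l$. Thus
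\[
\sigma_j^2\le\eta_j+\|c_j-c_l\|^2\le\eta_j+4t^2+2h_l .
\]
By \eqref{eq:sigma} with $A=P_j$, and by purity,
$\|\mu_j-c_j\|^2\le\sigma_j^2(n_j-p_j)/p_j\le\sigma_j^2/16$. So
$4t^2\le8\|\mu_j-\mu_l\|^2+\sigma_j^2/2$. It follows that
$\sigma_j^2\le16\|\mu_j-\mu_l\|^2+4h_l+2\eta_j$. Insert this in
\eqref{eq:rho}.
\end{proof}

\subsection{The main inequality}

\begin{lemma}\label{lem:key}
If $e$ obeys the triangle inequality on $C$ and $e\le d$ on $C$, then
\[
\Phi_C(e)\le144\,m\,\Phi_C(d)+8\,m\,\varepsilon(C).
\]
\end{lemma}
\begin{proof}
Clearly $W(e)\le W(d)$. Lemma~\ref{lem:metric} and the inequality
$(s+t)^2\le11s^2+1.1t^2$ give $B(e)\le11B(d)+1.1R$, where
\[
R=\frac1{|C|}\sum_{j<l}p_jp_l(\rho_j+\rho_l)^2
\le\frac2{|C|}\sum_j\sum_{l\ne j}p_jp_l\,\rho_j^2 .
\]
If $P_j$ is not pure, the index $j$ contributes at most
\[
2p_j\rho_j^2\le2V_d(P_j)\le34(1-\alpha_j)V_d(P_j).
\]
By Lemma~\ref{lem:radius}, the pure pieces together contribute at most
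\[
3.6\,m\Big(32B(d)+4\sum_lp_lh_l+2\sum_jp_j\eta_j\Big)
=115.2\,m\,B(d)+7.2\,m\,\varepsilon(C).
\]
Therefore
\[
\Phi_C(e)\le(11+126.72\,m)B(d)+38.4\,W(d)+7.92\,m\,\varepsilon(C).
\]
The claim follows, since $m\ge1$ and $B(d),W(d),\varepsilon(C)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\lambda^2=1/(144m)$. If $C$ satisfies (E2), apply
Lemma~\ref{lem:key} to $e=d'/\lambda$ and get
\begin{equation}\label{eq:cluster}
\Phi_C(d')\le\Phi_C(d)+\varepsilon(C)/18 .
\end{equation}
If $C$ satisfies (E1), the distance induced by $\psi$ satisfies (E2), so
$\Phi_C(\psi)$ obeys the same bound. By convexity,
$\Phi_C(d')\le\theta\Phi_C(g)+(1-\theta)\Phi_C(\psi)$. Together with
\eqref{eq:grav}, this gives \eqref{eq:cluster} again.

Sum \eqref{eq:cluster} over $C\in\Gamma$. Since $M(d')\ge M(d)$, identity
\eqref{eq:decomp} and Lemma~\ref{lem:defect} yield
\begin{align*}
Q_{d'}(\Gamma')-Q_{d'}(\Gamma)
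&\ge Q_d(\Gamma')-Q_d(\Gamma)-\varepsilon(S)/18\\
&\ge\gap_d(\Gamma')-\gap_d(\Gamma)-\tfrac13\gap_d(\Gamma').
\end{align*}
This is \eqref{eq:main}. Taking $\Gamma'$ optimal for $d'$ gives
$\gap_{d'}(\Gamma)\le\gap_d(\Gamma)$. If $\Gamma$ is the unique optimum for
$d$, the right side of \eqref{eq:main} is positive for all
$\Gamma'\ne\Gamma$.
\end{proof}

\section{Limits of Elastic Consistency -- Proofs}\label{sec:limits}

Both examples use the mechanism of Kleinberg's counterexample
\cite{Kleinberg}: a large cluster $T$ is split, and a small one is absorbed.
Here the small cluster is a single object $a_*$. Every competitor of
$\{T,\{a_*\}\}$ has the form $\{A\cup\{a_*\},T\setminus A\}$ with
$\emptyset\ne A\subsetneq T$. Its cost exceeds $V_d(T)$ by
\begin{equation}\label{eq:comp}
\frac{|A|}{|A|+1}\|x_{a_*}-\mu(A)\|^2-G(A),
\end{equation}
where $G(A)$ is the saving \eqref{eq:split} from splitting $A$ off $T$.

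\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The data.} Let $v_1,\dots,v_m$ be an orthonormal basis, and let
$u=m^{-1/2}\sum v_i$. For a large integer $N$, let $T$ consist of $N^2$
objects at the origin and $N$ objects at each $v_i$. Place $a_*$ at $-Ru$,
where $R=\sqrt{N+3}$. Place $k-2$ more objects further along the same ray.
Make them so remote that any cluster containing one of them and another object
costs more than $V_d(T)$. Let $\Gamma$ consist of $T$ and singletons.

Only the competitors in \eqref{eq:comp} need to be examined. We have
$G(A)\le2|A|$, as $T$ has diameter $\sqrt2$. Projecting on a unit vector $w$
parallel to $\mu(A)-\mu(T\setminus A)$ does not change $G(A)$, so also
$G(A)\le\sum_{a\in T}\langle x_a,w\rangle^2=N$. Since
$\langle\mu(A),u\rangle\ge0$, we get
\[
(1+1/|A|)\,G(A)\le N+2<R^2\le\|x_{a_*}-\mu(A)\|^2 .
\]
Thus $\Gamma$ is the unique optimum.

\emph{The motion.} Let $\psi(x)=\lambda\sqrt m\,\langle x,u\rangle u$. This
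map fixes the origin and sends every $v_i$ to $\lambda u$, so it is
$\lambda$-Lipschitz on $T$. The linear map
$L_1=\theta\,\mathrm{id}+(1-\theta)\psi$ multiplies $u^\perp$ by $\theta$, and
$u$ by
\[
\beta=\theta+(1-\theta)\lambda\sqrt m>1 .
\]
For $t\in[0,1]$, let $L_t$ multiply $u^\perp$ by $(1-t+t\theta^2)^{1/2}$ and
$u$ by $\beta_t=(1-t+t\beta^2)^{1/2}$. Apply $L_t$ to $T$, and translate all
other objects by $-(\sqrt{R^2+t}-R)u$.

Since $\|L_tx\|^2=(1-t)\|x\|^2+t\|L_1x\|^2$, distances within $T$ never
increase. Distances outside $T$ are constant. An object outside $T$ is at
$-r(t)u$, where $r(t)^2$ has derivative at least $1$. Its squared distance to
$L_tx$, for $x\in\{0,v_1,\dots,v_m\}$, is
\[
r(t)^2+2r(t)\beta_t\langle x,u\rangle+\|L_tx\|^2 .
\]
The middle term is non-decreasing, and the last has derivative at least $-1$.
So the motion is a continuous $\Gamma$-transformation.

At $t=1$, let $A$ be the set of objects at the origin. The rest of $T$ has
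gravity center $\beta u/\sqrt m$. Hence \eqref{eq:comp} is at most
\[
N+4-\frac{N^2\cdot mN}{N^2+mN}\cdot\frac{\beta^2}m
=N+4-\frac{\beta^2N}{1+m/N},
\]
which is negative for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
For $s=0,\dots,q-1$, put $2\cdot4^s$ objects at each of $\pm2^{-s}$. They form
$T$. Place $a_*$ at $18$. If $A\subseteq T$ and $r=\sqrt{|A|}$, then
\[
\sum_{a\in A}|x_a|\le\sum_{2^s\le r/2}4\cdot2^s+\sum_{2^s>r/2}r^22^{-s}\le8r .
\]
Applying this to the smaller side of a split, and using \eqref{eq:split} with
$\mu(T)=0$, gives $G(A)\le128<17^2/2$. By \eqref{eq:comp},
$\Gamma=\{T,\{a_*\}\}$ is the unique optimum.

At each position in $T$, color half of the objects red and half blue. Within
$T$, let $d'=0$ for equal colors and $d'=\lambda d$ for different colors. Each
color has mean $0$ and sum of squares $2q$, so $Q_{d'}(\Gamma)=2\lambda^2q$.
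The partition into the blue objects and the rest costs less than $19^2$. It is
better than $\Gamma$ once $q$ is large.
\end{proof}

\section{Other Center-Based Cost Functions -- Proofs}\label{sec:power}

We use Kirszbraun's theorem \cite{Kirszbraun}: a $\lambda$-Lipschitz map from
a subset of one Euclidean space into another extends to a $\lambda$-Lipschitz
map on the whole space.

\begin{proof}[Proof of Theorem~\ref{thm:power}(a)]
Let $\Gamma=\{C_1,\dots,C_k\}$, with optimal centers $c_i$ in the convex hulls
of the $C_i$. Let $\delta_{il}$ be the largest distance between an object of
$C_i$ and an object of $C_l$, and let $\delta_i=\min_{l\ne i}\delta_{il}$. For
$a\in C_i$ put $\rho_a=\|x_a-c_i\|$. By optimality, $c_i$ is a nearest center
to $x_a$, so $\rho_a\le\delta_i$.

\emph{A consequence of optimality.} We claim that for $i\ne l$ and $s\ge0$,
\begin{equation}\label{eq:swap}
\sum_{a\in C_i,\ \rho_a>s/2}s\rho_a^{z-1}\le171\,m\,|C_l|\,\delta_l^z .
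\end{equation}
Move $c_l$ to $c_i+\frac s{4m}\xi$, with $\xi$ uniform in $\{-1,1\}^m$. The
cluster $C_l$ can be served by one of the remaining centers at a cost of at
most $|C_l|\delta_l^z$. Let $a$ occur in the sum. The variable
$\langle x_a-c_i,\xi\rangle$ is symmetric, has variance $\rho_a^2$, and has
fourth moment at most $3\rho_a^4$. By the Paley--Zygmund inequality, it is at
least $\rho_a/2$ with probability at least $3/32$. In that event the squared
distance from $x_a$ to the moved center is at most
\[
\rho_a^2-\frac{s\rho_a}{4m}+\frac{s^2}{16m}
\le\rho_a^2\Big(1-\frac s{8m\rho_a}\Big),
\]
so $a$ saves at least $s\rho_a^{z-1}/(16m)$. The expected saving cannot exceed
$|C_l|\delta_l^z$. As $512/3<171$, this proves \eqref{eq:swap}.

\emph{The transformed data.} Kirszbraun's theorem gives points $o_i$ with
\[
\|y_a-o_i\|\le\lambda\rho_a\le\delta_i/12\quad\text{for }a\in C_i .
\]
Then $\|o_i-o_l\|\ge\frac56\delta_{il}$. So the open balls $U_i$ of radius
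$\delta_i/3$ about the $o_i$ are disjoint. Let $F_i$ be the $z$-cost of $C_i$
under $y$. Note that
$F_i\le\sum_{a\in C_i}\|y_a-o_i\|^z\le\lambda^z|C_i|\delta_i^z$.

Take any $k$ centers for $y$, and serve each object by a nearest one. We must
show that the cost is at least $\sum F_i$. Let $k_i$ of the centers lie in
$U_i$. Call $C_i$ \emph{covered} if some center is closer than $\delta_i/6$ to
$o_i$. Its objects are then closer than $\delta_i/4$ to that center, and are
at distance at least $\delta_i/4$ from all centers outside $U_i$. So a covered
cluster is served from $U_i$ alone, and it costs at least $F_i$ if $k_i=1$.

If all clusters are covered, every $k_i$ equals $1$ and we are done. Otherwise
let $v$ clusters be uncovered, and let $\omega$ be the least value of
$|C_l|\delta_l^z$ among them. An uncovered $C_l$ costs at least
$|C_l|(\delta_l/12)^z\ge F_l+(12^{-z}-\lambda^z)\omega$.

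Let $C_i$ be covered, and let $c$ be a center with $\|c-o_i\|=\lambda s$. An
object $a\in C_i$ can be closer to $c$ than to $o_i$ only if $\rho_a>s/2$. In
that case
\[
\|y_a-o_i\|^z-\|y_a-c\|^z\le z\|y_a-o_i\|^{z-1}\lambda s
\le z\lambda^zs\rho_a^{z-1}.
\]
By \eqref{eq:swap}, $C_i$ costs at least $F_i-171\,k_izm\lambda^z\omega$. The
sum of $k_i-1$ over covered clusters is at most $v$, so those with $k_i\ge2$
hold at most $2v$ centers. The total cost is therefore at least
\[
\sum_iF_i+v\omega\big(12^{-z}-\lambda^z-342\,zm\lambda^z\big)\ge\sum_iF_i .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}(b)]
Put $\kappa=\max(1,z/2)$ and choose $\gamma$ with $\kappa<\gamma<m\lambda^z$.
Let $T$ consist of $N$ objects at the origin and one object at each vector
$v_i$ of an orthonormal basis. Add a pair of objects whose $z$-cost as one
cluster is $\gamma$, and add $k-3$ single objects. Place these $k-1$ groups
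very far apart. An optimal partition then splits either the pair or $T$.

As one cluster, $T$ costs at most $m$. If two centers serve $T$ at a cost of
at most $m$, one of them is within $(m/N)^{1/z}$ of the origin. Call the other
$c$, and let $I=\{i:\|v_i-c\|<1\}$. Up to a term that vanishes as
$N\to\infty$, the saving is at most
\[
\sum_{i\in I}(1-\|v_i-c\|^z)\le\kappa\sum_{i\in I}(1-\|v_i-c\|^2)
\le\kappa\big(2\sqrt{|I|}\,\|c\|-|I|\,\|c\|^2\big)\le\kappa .
\]
So for large $N$ the optimum splits the pair.

Now send every $v_i$ to $\lambda v_1$. Translate the objects outside $T$ by a
common vector, long enough that no distance to $T$ decreases. Splitting $T$
now saves $m\lambda^z-o(1)>\gamma$, so the optimum changes.
\end{proof}

\section{Discussion}\label{sec:disc}

Earlier work reconciles $k$-means with consistency by changing the
transformation, the data, or the axiom.

The centric transformation of \cite{KK} contracts a cluster towards its
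gravity center. K{\l}opotek \cite{Kpres} extended it to the contraction of a
subset towards its own gravity center. Both keep a cluster inside its convex
hull, so they cannot bend a segment into an arc, as elastic transformations
can. On the other hand, they may bring objects of different clusters closer
together. Neither family contains the other, and their steps can be alternated
in $\R^m$.

K{\l}opotek \cite{Kgaps} proved that $k$-means is consistent on data in which
all distances between clusters exceed $\sqrt{2Q_d(\Gamma)}$. Perturbation
resilience \cite{ABS,BL} is also a hypothesis on the data. By contrast,
Theorem~\ref{thm:main} holds for all Euclidean data, including data with tied
optima or with clusters that nearly touch.

Cohen-Addad, Kanade and Mallmann-Trenn \cite{CKM} require consistency only
when the best number of clusters is unchanged. Checking this involves optimal
costs of the transformed data, which Def.~\ref{def:elastic} does not need.
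Kuroda et al.\ \cite{Kuroda} recently satisfied analogues of all three axioms
with hierarchical output. That concerns a different kind of clustering
function.

Testing optimality by relocating a center is standard in the analysis of local
search \cite{Arya,Kanungo}. It was recently used in \cite{Blessing} to keep
optimal centers apart. Lemma~\ref{lem:defect} and inequality \eqref{eq:swap}
are arguments of this kind. The step we believe to be new is
Lemma~\ref{lem:key}, which controls all Lipschitz images of a cluster by the
cluster itself and the defects of the competitor.

Three limitations remain. The best constant between $1/12$ and $1$ is not
determined. For $z\ne2$ we treated pure shrinking only, and not the mixtures
in (E1). Finally, the results concern the cost function, and do not say that a
heuristic such as Lloyd's algorithm will find the preserved optimum.

\section{Conclusions}

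In $\R^m$, $k$-means misses Kleinberg's consistency axiom for metrics by a
factor of order $\sqrt m$, however many points and clusters there are.
Gravitational consistency captures only a nearly affine part of this
tolerance.

This gives a way to produce test data. Start from an optimal partition with
distinct gravity centers. Apply $\theta g+(1-\theta)\psi$ to each cluster,
with $g$ an affine contraction and $\psi$ any $1/(12\sqrt m)$-Lipschitz map
into $\R^m$. Then translate each cluster $C$ by $t\mu(C)$, with $t$ large
enough that no distance between clusters has decreased. The old labels are an
optimal partition of the new data set.

\end{document}
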